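\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\complex}{\mathcal{C}}
\newcommand{\decomp}[2]{\mathcal{D}_{#1}(#2)}
\newcommand{\pc}{\operatorname{pc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title[Minimal Decompositions Are Hard to Approximate]{Minimal Decompositions of Piecewise Linear Functions Are Hard to Approximate}
\author{Claude}
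\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brandenburg, Grillo, and Hertrich asked how to write a continuous piecewise linear function as a difference of two convex ones with as few pieces as possible. We show that, unless $\mathrm P=\mathrm{NP}$, a polynomial-time algorithm can in the worst case hardly improve on a decomposition it is given. For every $\varepsilon>0$, given a decomposition with at most $q$ pieces in a dimension that is part of the input, it is NP-hard to distinguish whether $q^{\varepsilon}$ pieces suffice or $q^{1-\varepsilon}$ are necessary. The same holds for representatives of virtual polytopes. If the function is instead given on a partition into at most $q$ convex polyhedra, not necessarily face-to-face, it is NP-hard to distinguish $q^{1+\varepsilon}$ from $q^{1/\varepsilon}$. For decompositions compatible with a prescribed regular complex with at most $q$ regions, we obtain the gap $q^{3/(d+1)}$ versus $q^{1-2/(d+1)}$ in every fixed dimension $d\geq5$. In contrast, if the two convex functions may be written as sums of maxima, then a decomposition of size $\mathcal O(q^3)$ can always be computed from the partition in polynomial time.
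\end{abstract}
\maketitle

\section{Introduction}

Writing a continuous piecewise linear (CPWL) function as $f=g-h$ with convex CPWL functions $g$ and $h$ is the first step in applying DC programming to it \citep{LP18}. It is also how tropical geometry enters the study of ReLU networks \citep{ZNL18}. Such decompositions always exist \citep{Mel86,KS87}, but they are far from unique, and the classical constructions can be very wasteful.

\citet[Problem 1.1]{BGH25} asked how to find a decomposition with as few pieces as possible. They showed that the decompositions compatible with a fixed regular polyhedral complex form a polyhedron, and that the minimal ones are among its vertices. As directions for future work, they suggested looking for a linear objective that selects a good vertex and, more generally, for algorithms with provable guarantees. Exact minimality matters little in applications, so the relevant question is one of approximation.

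\begin{problem}\label{problem}
Can one efficiently find a decomposition whose number of pieces is close to the smallest possible number, or at least bounded by a polynomial in it?
\end{problem}

We show that the answer is no unless $\mathrm P=\mathrm{NP}$, both with and without a fixed complex.

\subsection{Our Contributions}

Let $\opt(f)$ be the least $N$ such that $f$ has a decomposition in which $g$ and $h$ have at most $N$ pieces each.

\subsubsection*{Simplifying a Decomposition.}
Suppose that $f$ is given by some decomposition with at most $q$ pieces. Returning the input approximates $\opt(f)$ within a factor $q$. Our main result, Theorem~\ref{thm:main}, shows that the exponent of this trivial guarantee is optimal: for every $\varepsilon>0$, it is NP-hard to distinguish $\opt(f)\leq q^\varepsilon$ from $\opt(f)\geq q^{1-\varepsilon}$. The functions in the reduction take values in $[0,1]$, and the lower bound survives every pointwise error smaller than $1/2$. The same gap holds for the number of pieces of $f$ itself.

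\subsubsection*{Functions with Few Convex Pieces.}
Decomposing stays hard when $f$ is known to be simple. If $f$ is given on a partition into at most $q$ convex polyhedra, it is NP-hard to distinguish $\opt(f)\leq q^{1+\varepsilon}$ from $\opt(f)\geq q^{1/\varepsilon}$ (Theorem~\ref{thm:partition}). So one cannot efficiently tell whether decomposing is almost free or costs an arbitrarily large power of $q$.

\subsubsection*{Virtual Polytopes and Neural Networks.}
In Section~\ref{sec:consequences}, we obtain the gap $q^\varepsilon$ versus $q^{1-\varepsilon}$ for the number of vertices in a representative of a virtual polytope. We also show that, unless $\mathrm P=\mathrm{NP}$, a ReLU network cannot be converted into a decomposition in time polynomial in the sizes of the network and of its smallest decomposition.

\subsubsection*{Decomposition Polyhedra.}
In Section~\ref{sec:fixed}, we prescribe a regular complex with at most $q$ regions and allow only compatible decompositions. We prove the gap $q^{3/(d+1)}$ versus $q^{1-2/(d+1)}$ in every fixed dimension $d\geq5$ (Theorem~\ref{thm:fixed}). Hence, unless $\mathrm P=\mathrm{NP}$, no efficiently computable objective always selects a good vertex of the decomposition polyhedron.

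\subsubsection*{Factored Decompositions.}
The hardness depends on listing the pieces of $g$ and $h$ one by one. If they may be written as sums of maxima, a decomposition of size $\mathcal O(q^3)$ can be computed from any partition into $q$ convex pieces, in any dimension (Theorem~\ref{thm:factored}).

\subsubsection*{Limitations.}
In Theorems~\ref{thm:main} and~\ref{thm:partition} and in Section~\ref{sec:consequences}, the dimension grows with the instance. The partitions in Theorem~\ref{thm:partition} are not face-to-face. That theorem therefore does not decide whether $\opt(f)$ is polynomial in the dimension and the number of regions of a compatible polyhedral complex \citep[Problem 9.1]{BGH25}. The lower bound in Theorem~\ref{thm:fixed} concerns only compatible decompositions.

\subsection{Further Related Work}

\citet{TW24} construct minimal decompositions for univariate functions and for positively homogeneous functions on the plane. They also introduce the factored measure of size used in Section~\ref{sec:factored}. \citet{BGH25} determine minimal decompositions for order statistics and for networks with one hidden layer. Some related exact problems are known to be NP-hard, such as decomposing a lattice polygon into lattice summands \citep{GL01} and partitioning a polygon with holes into the fewest convex parts \citep{Lin82}. We know of no earlier inapproximability result for Problem~\ref{problem}.

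Encoding graph coloring in the size of a hypothesis is a standard idea in learning theory \citep{PV88}. The closest precedent for our method is due to \citet{ABFKP08}. They amplify the coloring gap of \citet{FK98} by a product construction, to show that intersections of halfspaces are hard to learn properly. Their hypotheses only need to fit a sample. In our setting, a function must be written down on all of $\R^d$ without knowing a coloring, and it must have few pieces whenever a good coloring exists. In a plain product, the breakpoints of different factors cross and create many pieces regardless of the graph. Our main new device is a tournament on the factors, which keeps their contributions disjoint while preserving the amplification. The tournaments and the halving argument for them come from \citet{Erd63}. Patching convex functions together by maxima is classical, compare \citet{Har59}. Lemma~\ref{lem:selection} is a simple variant of the multi-prover system of \citet{Fei98}.

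\section{Preliminaries}

\subsection{CPWL Functions and Decompositions}

We follow the terminology of \citet{BGH25} and write $[n]=\{1,\dots,n\}$. A CPWL function $f\colon\R^d\to\R$ is \emph{compatible} with a complete polyhedral complex if it is affine on each of its \emph{regions}, that is, its $d$-dimensional polyhedra. The \emph{number of pieces} $\pc(f)$ is the least number of regions of a compatible complex. The \emph{break locus} of $f$ is the set of points near which $f$ is not affine.

A convex CPWL function $g$ is the maximum of $\pc(g)$ affine functions, its \emph{pieces}, and of no fewer. The sets on which the pieces attain the maximum are the \emph{regions of $g$}. They define a complex $\complex_g$, and complexes of this form are called \emph{regular}.

A \emph{decomposition} of $f$ is a pair $(g,h)$ of convex CPWL functions with $f=g-h$. Its \emph{size} is $\max\{\pc(g),\pc(h)\}$, and $\opt(f)$ is the least size of a decomposition. The \emph{decomposition polyhedron} $\decomp{\complex}{f}$ consists of the decompositions in which $g$ and $h$ are compatible with $\complex$, taken modulo affine functions. A \emph{convex partition} for $f$ is a cover of $\R^d$ by finitely many $d$-dimensional polyhedra with disjoint interiors, on each of which $f$ is affine.

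We use two standard facts, see \citet[Section 3]{BGH25}. First, a CPWL function is convex if it is locally convex across every $(d-1)$-dimensional face of a compatible complex. Second, suppose that the break locus of a convex CPWL function on an open subset of the plane lies in a straight-line graph. Give each edge the Euclidean length of the gradient jump across it as its \emph{weight}. Then the weighted unit vectors along the edges leaving any vertex sum to zero. This is the \emph{balancing condition}.

\subsection{Results Used in the Reductions}

All inputs are rational, and convex functions are given as maxima of listed affine functions. It is \emph{NP-hard to distinguish} two cases if a polynomial-time reduction maps the yes-instances of an NP-complete problem to the first case and its no-instances to the second. The chromatic number is denoted by $\chi$.

\begin{theorem}[\citealp{FK98,Zuc07}]\label{thm:coloring}
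For every $\delta\in(0,1/2)$, given a graph $\Gamma$ on $n$ vertices, it is NP-hard to distinguish $\chi(\Gamma)\leq n^\delta$ from $\chi(\Gamma)\geq n^{1-\delta}$.
\end{theorem}

We may assume here that $n$ exceeds any given constant, as smaller graphs can be handled by brute force.

A \emph{label cover} instance over an alphabet $\Sigma$ is a bipartite graph with a map $\pi_e\colon\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices \emph{satisfies} $e$ if $\pi_e$ maps the label of its left end to the label of its right end.

\begin{theorem}[\citealp{ALMSS98,Raz98}]\label{thm:labelcover}
For every $\gamma\in(0,1)$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish whether some labeling of a label cover instance satisfies all edges or every labeling satisfies at most a $\gamma$-fraction of them.
\end{theorem}

A \emph{tournament} is an orientation of a complete graph. We write $i\to j$ for its arcs.

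\begin{lemma}[\citealp{Erd63}]\label{lem:tournament}
Let $r\geq1$ and $t=4r^22^r$. There is a tournament on $[t]$ such that for every $R\subseteq[t]$ with $|R|\leq r$, some $i\notin R$ satisfies $i\to j$ for all $j\in R$.
\end{lemma}

\begin{proof}
It suffices to consider $|R|=r$. A uniformly random tournament fails with probability at most $t^r(1-2^{-r})^{t-r}$. This is less than $1$ because $r\ln t<3r^2\leq(t-r)2^{-r}$.
\end{proof}

\section{Boxes from Graphs and Tournaments}\label{sec:boxes}

In this section we turn a graph into a family of disjoint boxes. If the chromatic number is large, many convex sets are needed to cover the space between the boxes. If it is small, functions supported near the boxes have small decompositions.

Fix $r$ and a tournament on $[t]$ as in Lemma~\ref{lem:tournament}, and put $k=\lceil\log_2t\rceil$. These are constants in all running times. Note that $k/r\to1$ as $r\to\infty$. All distances are taken in the maximum norm.

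\begin{construction}\label{constr:boxes}
Let $\Gamma$ be a graph on $V=[n]$. For a vertex $v$ with neighborhood $N(v)$, let
\[
p_v=e_v-\sum_{u\in N(v)}e_u\in\R^n.
\]
Put $d=tn$ and write points of $\R^d$ as $x=(x^1,\dots,x^t)$ with $x^i\in\R^n$. For $(i,v)\in[t]\times V$, define the \emph{box}
\[
Z_{i,v}=\{x\in[-1,1]^d\mid x^i=p_v\text{ and }x^j\leq0\text{ for all }j\text{ with }j\to i\}.
\]
The \emph{test points} are the points $x(a)=(p_{a_1},\dots,p_{a_t})$ with $a\in V^t$.
\end{construction}

\begin{lemma}\label{lem:distance}
Every box has distance at least $1$ from every other box and from every test point.
\end{lemma}

\begin{proof}
The coordinate $x^i_v$ equals $1$ on $Z_{i,v}$. It is nonpositive on $Z_{i,u}$ for $u\neq v$, and on $Z_{j,u}$ whenever $i\to j$. This covers all pairs of boxes. For every $i$ there is some $j\to i$ by Lemma~\ref{lem:tournament}. The coordinate $x^j_{a_j}$ equals $1$ at $x(a)$ and is nonpositive on $Z_{i,v}$.
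\end{proof}

\subsection{Covering the Test Points}

\begin{lemma}\label{lem:count}
Let $U\subseteq V$ contain no independent set with more than $\alpha$ vertices. If a convex set $Q$ is disjoint from all boxes, then $A=\{a\in U^t\mid x(a)\in Q\}$ has at most $(t^2\alpha)^r|U|^{t-r}$ elements.
\end{lemma}

\begin{proof}
Fix $i\in[t]$ and $v\in U$ such that $P=\conv\{x(a)\mid a\in A,\ a_i=v\}$ is nonempty. All points of $P$ lie in $[-1,1]^d$ and satisfy $x^i=p_v$. Since $P$ misses $Z_{i,v}$, its projection to the blocks $j$ with $j\to i$ misses the nonpositive orthant. By separation, there are vectors $\lambda^j\in\R^n_{\geq0}$ with
\[
\sum_{j\colon j\to i}\inner{\lambda^j,x^j}>0\qquad\text{for all }x\in P.
\]
The set $I_j(i,v)=\{u\in U\mid\inner{\lambda^j,p_u}>0\}$ is independent, because two adjacent elements $u,w$ would satisfy both $\lambda^j_u>\lambda^j_w$ and $\lambda^j_w>\lambda^j_u$. We have thus found sets of size at most $\alpha$ with the following property:
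\begin{equation}\label{eq:hit}
\text{for all $a\in A$ and $i\in[t]$, there is some $j\to i$ with $a_j\in I_j(i,a_i)$.}
\end{equation}

To each $a\in A$ we attach a sequence $i_1,j_1,\dots,i_r,j_r$. In step $s$, use Lemma~\ref{lem:tournament} to choose $i_s$ with arcs to all of $j_1,\dots,j_{s-1}$, and then choose $j_s\to i_s$ as in \eqref{eq:hit}. The directions of the arcs show that $j_1,\dots,j_r$ are distinct and that $i_s\notin\{j_1,\dots,j_s\}$.

There are at most $t^{2r}$ sequences. To count the tuples $a$ with a given sequence, first choose the $t-r$ entries outside the positions $j_1,\dots,j_r$. Then choose $a_{j_r},a_{j_{r-1}},\dots,a_{j_1}$ in this order. When we reach $a_{j_s}$, the entry $a_{i_s}$ is already known, so at most $\alpha$ choices remain.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $\chi(\Gamma)\geq n^{1-\delta}$ and $n^\delta\geq t^2$. Every cover of the test points by convex sets that are disjoint from all boxes has at least $n^{(1-5\delta)r}$ members.
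\end{proposition}

\begin{proof}
Delete independent sets with more than $\alpha=n^{2\delta}$ vertices from $\Gamma$ as long as possible, and let $U$ be the set of remaining vertices. There are at most $n^{1-2\delta}$ deletions, so $\chi(\Gamma)\leq n^{1-2\delta}+|U|$. Since $n^\delta\geq2$, this gives $|U|\geq n^{1-2\delta}$. By Lemma~\ref{lem:count}, the cover has at least $(|U|/(t^2\alpha))^r\geq n^{(1-5\delta)r}$ members.
\end{proof}

\subsection{Gluing Decompositions}

Adding decompositions can multiply their sizes. The next lemma combines them so that the sizes only add up.

Let $(\varphi_z)$ be a finite family of CPWL functions, and let $(W_z)$ be pairwise disjoint compact sets such that $\varphi_z$ vanishes outside $W_z$. For a set $A$ of indices, write $f_A=\sum_{z\in A}\varphi_z$. We call a decomposition $(g,h)$ \emph{adapted} if $g-h$ is affine on every region of $h$.

\begin{lemma}\label{lem:glue}
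For each $c$ in a finite set, let $A_c\subseteq A$, let $(g_c,h_c)$ be a decomposition of $f_{A_c}$, and let $\ell_c$ be an affine function. Suppose that
\begin{equation}\label{eq:margin}
\ell_c\leq\max_{c'}\ell_{c'}-\tfrac14\quad\text{on }W_z,\qquad\text{for all $c$ and all }z\in A\setminus A_c.
\end{equation}
If $L/8$ exceeds all $|g_c|$ and $|h_c|$ on $\bigcup_{z\in A}W_z$, then
\begin{equation}\label{eq:glue}
g=\max_c\,(L\ell_c+g_c),\qquad h=\max_c\,(L\ell_c+h_c)
\end{equation}
is a decomposition of $f_A$. It is adapted if all $(g_c,h_c)$ are adapted.
\end{lemma}

\begin{proof}
Outside $\bigcup_{z\in A}W_z$ we have $g_c=h_c$ for all $c$, so $g-h=0=f_A$. Now let $x\in W_z$ with $z\in A$. By \eqref{eq:margin} and the choice of $L$, both maxima in \eqref{eq:glue} are attained at $x$ only by indices $c$ with $z\in A_c$. For all such indices, $g_c(x)-h_c(x)=\varphi_z(x)=f_A(x)$. Hence $g-h=f_A$.

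The argument also shows that $f_A=f_{A_c}$ wherever $c$ attains the maximum defining $h$. On each region of $h$ a single index $c$ attains that maximum, and the region lies in a region of $h_c$. This proves the last claim.
\end{proof}

We apply the lemma to functions indexed by $z\in[t]\times V$. They may depend on further variables $y$ besides $x\in\R^d$.

\begin{proposition}\label{prop:upper}
Suppose that $\dist(x,Z_z)\leq\frac1{4n}$ for all $(x,y)\in W_z$, and that each $\varphi_z$ has a decomposition given by two lists of at most $b$ affine functions. From a proper coloring of $\Gamma$ with $K$ colors, repeated use of \eqref{eq:glue} yields a decomposition of $\sum_z\varphi_z$ given by two lists of at most
\[
(tK)^k\,nb
\]
affine functions. It is adapted if the given decompositions are adapted.
\end{proposition}

\begin{proof}
We construct a decomposition of $f_{S\times V}$ for every nonempty $S\subseteq[t]$, by induction on $s=|S|$.

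If $S=\{i\}$, use Lemma~\ref{lem:glue} with $A_v=\{(i,v)\}$ and $\ell_v=x^i_v$ for $v\in V$. On $W_{i,v}$ we have $\ell_v\geq3/4$ and $\ell_u\leq1/4$ for $u\neq v$, so \eqref{eq:margin} holds.

If $s\geq2$, choose $i\in S$ with at most $(s-1)/2$ incoming arcs from $S$. The set $S'=\{i\}\cup\{j\in S\mid j\to i\}$ has at most $\lceil s/2\rceil<s$ elements. Let $V_1,\dots,V_K$ be the color classes, and use Lemma~\ref{lem:glue} with
\[
A_0=(S\setminus\{i\})\times V,\quad\ell_0=\tfrac12,\qquad\quad
A_c=S'\times V,\quad\ell_c=\sum_{u\in V_c}x^i_u\quad(c\in[K]).
\]
If $v\in V_c$, then the entries of $p_v$ indexed by $V_c$ sum to $1$, because $V_c$ is independent. Hence $\ell_c\geq3/4$ on $W_{i,v}$, which gives \eqref{eq:margin} for the index $0$. If $j\in S\setminus S'$, then $i\to j$. Hence $\ell_c\leq1/4$ on $W_{j,v}$ for all $c\in[K]$ and $v\in V$, which gives \eqref{eq:margin} for the other indices.

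The lengths of the lists are bounded by the increasing sequence defined by $B_1=nb$ and $B_s=B_{s-1}+KB_{\lceil s/2\rceil}$. For $s\leq t$ we have
\[
B_s\leq B_1+(s-1)KB_{\lceil s/2\rceil}\leq tKB_{\lceil s/2\rceil}.
\]
Applying this $k$ times gives $B_t\leq(tK)^kB_1$.
\end{proof}

In our applications, the given lists have integer coefficients of absolute value $n^{\mathcal O(1)}$, and the sets $W_z$ lie in a cube of radius $n^{\mathcal O(1)}$ around the origin. The recursion has depth at most $t$, so each $L$ can be taken to be an even integer of magnitude $n^{\mathcal O(t)}$. The construction then runs in polynomial time, and all coefficients are integers with $\mathcal O(t\log n)$ bits.

\section{Hardness Without a Fixed Complex}

\subsection{Simplifying a Given Decomposition}

We use Proposition~\ref{prop:upper} twice. The trivial coloring with $n$ colors produces the input, and an optimal coloring produces a small decomposition of the same function.

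\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1/2)$. Consider an integer $q$ and convex functions $g_0,h_0\colon\R^d\to\R$, each given as a maximum of at most $q$ affine functions. Assume that $d\leq q^\varepsilon$, and that $f=g_0-h_0$ takes values in $[0,1]$ and is compatible with $\complex_{h_0}$. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Both $\opt(f)$ and $\pc(f)$ are at most $q^\varepsilon$.
\item[(b)] In every decomposition $(g,h)$ of $f$, both $g$ and $h$ have at least $q^{1-\varepsilon}$ pieces. Moreover, $\opt(f')$ and $\pc(f')$ are at least $q^{1-\varepsilon}$ for every CPWL function $f'$ with $|f'-f|<1/2$ everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $r$ so large that
\[
\frac{k/r+3}{k+3}\leq\varepsilon\qquad\text{and}\qquad\frac{r-5}{k+3}\geq1-\varepsilon.
\]
We reduce from Theorem~\ref{thm:coloring} with $\delta=1/r$, assuming that $n^\delta\geq t^2$ and $n\geq t^k(4t+2)$. Put $q=n^{k+3}$. Then $d=tn\leq n^3\leq q^\varepsilon$.

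For each box $Z_z$ of Construction~\ref{constr:boxes}, define
\begin{equation}\label{eq:theta}
\theta_z(x)=\max\{0,\ 8n\dist(x,Z_z)-1\}.
\end{equation}
This is a maximum of $2d+1$ affine functions: the zero function, and one for each upper and each lower bound on a coordinate. Let
\[
\varphi_z=\max\{0,1-\theta_z\},\qquad f=\sum_z\varphi_z.
\]
The function $\varphi_z$ vanishes outside $W_z=\{x\mid\dist(x,Z_z)\leq\frac1{4n}\}$. By Lemma~\ref{lem:distance}, these sets are disjoint and contain no test point. So $f$ takes values in $[0,1]$, equals $1$ on every box, and vanishes near every test point. The identity
\begin{equation}\label{eq:base}
\varphi_z=\max\{2,\,2\theta_z\}-\max\{1+\theta_z,\,2\theta_z\}
\end{equation}
is an adapted decomposition with lists of length at most $b=4d+2$. By Proposition~\ref{prop:upper}, every proper $K$-coloring yields an adapted decomposition of $f$ with lists of length at most
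\[
(tK)^kn(4tn+2)\leq K^kn^3.
\]
The reduction outputs the decomposition $(g_0,h_0)$ obtained by giving each vertex its own color. It has all the required properties.

If $\chi(\Gamma)\leq n^\delta$, an optimal coloring gives an adapted decomposition of size at most $n^{k/r+3}\leq q^\varepsilon$. This is case (a).

Now suppose that $\chi(\Gamma)\geq n^{1-\delta}$, and let $|f'-f|<1/2$. Consider any cover of the test points by convex sets on each of which $f'$ is convex. Replace each member by the convex hull of the test points it contains. On these hulls $f'<1/2$, whereas $f'>1/2$ on the boxes. By Proposition~\ref{prop:lower}, the cover has at least $n^{r-5}\geq q^{1-\varepsilon}$ members. This applies to the regions of any complex compatible with $f'$, and to the regions of $h'$ in any decomposition $(g',h')$ of $f'$. The bounds on $\pc(f')$ and $\opt(f')$ follow.

Finally, let $(g,h)$ be a decomposition of $f$. By the same argument, at least $q^{1-\varepsilon}$ regions of $h$ contain a test point. As $g=h$ near every test point, the corresponding pieces of $h$ are also pieces of $g$. This is case (b).
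\end{proof}

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a decomposition of size at most $q^{1-\varepsilon}\opt(f)$, or at most $(d\cdot\opt(f))^C$, for any constants $\varepsilon>0$ and $C$. The error threshold $1/2$ is optimal, since the constant function $1/2$ attains it.

\citet{BGH25} call a decomposition minimal if the pair $(\pc(g),\pc(h))$ is Pareto optimal. In case (a), every such decomposition has a part with at most $q^\varepsilon$ pieces, while in case (b) none does. So finding one is NP-hard as well.

\subsection{Functions Given on a Convex Partition}

In case (b) above, $f$ itself has many pieces. We now attach each box to its own triangle in an auxiliary plane, which gives $f$ a small convex partition for every graph. All triangles share a corner, and there a decomposition still has to accommodate all boxes at once.

\begin{theorem}\label{thm:partition}
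Let $\varepsilon\in(0,1/2)$. Consider an integer $q$ and a CPWL function $f$, given by a convex partition with at most $q$ members and the affine function on each member. The dimension is part of the input. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] $\opt(f)\leq q^{1+\varepsilon}$.
\item[(b)] In every decomposition $(g,h)$ of $f$, both $g$ and $h$ have at least $q^{1/\varepsilon}$ pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lceil6/\varepsilon\rceil$ and $\delta=\min\{1/10,\varepsilon/k\}$. We reduce from Theorem~\ref{thm:coloring} and put $q=6tn(2d+1)+3$. For large $n$ we have $n^2\leq q\leq n^3$, $t^k\leq n^\varepsilon$, and $t^2\leq n^\delta$.

Number the boxes by $z=1,\dots,tn$. For $y\in\R^2$, let
\[
\tau_z(y)=\min\{y_2-(z-1)y_1,\ zy_1-y_2,\ 1-y_1\}.
\]
Then $\tau_z\leq1$, and $\Delta_z=\{\tau_z\geq0\}$ is the triangle with vertices $(0,0)$, $(1,z-1)$, and $(1,z)$. With $\theta_z$ from \eqref{eq:theta}, define on $\R^d\times\R^2$
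\[
E_z(x,y)=\theta_z(x)-\tau_z(y),\qquad\varphi_z=\max\{0,-E_z\},\qquad f=\sum_z\varphi_z.
\]
The function $E_z$ is a maximum of $3(2d+1)$ affine functions. On $\R^d\times\Delta_z$ we have $f=\varphi_z$, and we subdivide this set by the regions and the sign of $E_z$. The union of all $\Delta_z$ is a triangle. Its complement splits into three convex parts, over which $f=0$. This gives a convex partition with at most $q$ members.

The function $\varphi_z$ vanishes outside $W_z=\{x\mid\dist(x,Z_z)\leq\frac1{4n}\}\times\Delta_z$ and has the decomposition $\max\{E_z,0\}-E_z$. If $\chi(\Gamma)\leq n^\delta$, then Proposition~\ref{prop:upper} gives
\[
\opt(f)\leq t^kn^{\delta k}\cdot n(6d+4)\leq n^{2\varepsilon}q\leq q^{1+\varepsilon}.
\]

Now suppose that $\chi(\Gamma)\geq n^{1-\delta}$, and let $(g,h)$ be a decomposition of $f$. Since $f(\cdot,0)=0$, both $g$ and $h$ restrict to the same convex function $h^\circ=h(\cdot,0)$. The set $Z_z^+=\{\theta_z=0\}$ is a $d$-dimensional box that contains $Z_z$ in its interior. We claim that $h^\circ$ is not differentiable at any boundary point $x$ of $Z_z^+$.

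Let $e$ be the outer unit normal of a facet of $Z_z^+$ through $x$. For a convex function $F$ and $\eta>0$, put
\[
J_\eta F=\frac{F(x+\eta e)+F(x-\eta e)-2F(x)}{\eta}.
\]
This quantity is nonnegative and nondecreasing in $\eta$, and $J_\eta\theta_z\geq8n$. For $y$ in the interior of $\Delta_z$, we have $h(\cdot,y)=g(\cdot,y)+\theta_z-\tau_z(y)$ near $x$. Hence $J_\eta h(\cdot,y)\geq8n$ for all small $\eta$, and by monotonicity for all $\eta>0$. Letting $y\to0$ gives $J_\eta h^\circ\geq8n$ for all $\eta>0$, which proves the claim.

So the interior of each region of $h^\circ$ lies either inside $Z_z^+$ or outside it. If the region contains a test point, the second alternative holds for all $z$, and the region is disjoint from all boxes $Z_z$. By Proposition~\ref{prop:lower},
\[
\min\{\pc(g),\pc(h)\}\geq\pc(h^\circ)\geq n^{r/2}\geq q^{1/\varepsilon}.\qedhere
\]
\end{proof}

\section{Consequences for Virtual Polytopes and Neural Networks}\label{sec:consequences}

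Two pairs of polytopes $(P,Q)$ and $(P',Q')$ represent the same \emph{virtual polytope} if $P+Q'=P'+Q$. Equivalently, the differences of their support functions agree. \citet{TW24} and \citet[Section 5]{BGH25} ask for representatives with few vertices.

\begin{corollary}\label{cor:virtual}
Let $\varepsilon\in(0,1/2)$. Let $P$ and $Q$ be given as convex hulls of at most $q$ points each, with the dimension part of the input. It is NP-hard to distinguish whether $P-Q$ has a representative in which both polytopes have at most $q^\varepsilon$ vertices, or both polytopes have at least $q^{1-\varepsilon}$ vertices in every representative.
\end{corollary}

\begin{proof}
For a function $F(x)=\max_l(\inner{a_l,x}+b_l)$ given by a list, put $\hat F(x,x_0)=\max_l(\inner{a_l,x}+b_lx_0)$. This is the support function of the convex hull of the points $(a_l,b_l)$. Consider the decomposition $(g,h)$ that the proof of Theorem~\ref{thm:main} builds from an arbitrary proper coloring, keeping all redundant entries in the lists.

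For $x_0>0$, we have $\hat g-\hat h=x_0f(x/x_0)$. For $x_0\leq0$, both maxima in \eqref{eq:base} become $2\hat\theta_z$, since $\hat\theta_z\geq0$. Formula \eqref{eq:glue} preserves this equality, so $\hat g-\hat h=0$ there. Hence all colorings give representatives of the same virtual polytope.

The trivial coloring provides the input $(P,Q)$. If $\chi(\Gamma)\leq n^\delta$, an optimal coloring provides a representative with at most $q^\varepsilon$ vertices in each polytope. Conversely, restricting the support functions of any representative to $x_0=1$ gives a decomposition of $f$, and each part has at most as many pieces as its polytope has vertices. So case (b) of Theorem~\ref{thm:main} gives the lower bound.
\end{proof}

A small ReLU network can compute a function with very many pieces. It is therefore natural to let a decomposition algorithm use time polynomial in the size of the best output.

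\begin{corollary}\label{cor:networks}
Unless $\mathrm P=\mathrm{NP}$, no algorithm converts every ReLU network into a decomposition of its function in time polynomial in the encoding length of the network plus the shortest encoding length of a decomposition.
\end{corollary}

\begin{proof}
Suppose that the running time is at most the $C$-th power of this sum. Take the function $f$ from the proof of Theorem~\ref{thm:main}, with $r>8C+5$ so large that $k\leq2r$. A maximum of $2d+1$ affine functions can be computed with $\mathcal O(d)$ neurons and depth $\mathcal O(\log d)$ \citep{ABMM18}. So for large $n$ we can write down a network for $f$ of encoding length at most $n^5$.

If $\chi(\Gamma)\leq n^\delta$, then $f$ has a decomposition with lists of length at most $n^5$ and coefficients of $\mathcal O(t\log n)$ bits. Its encoding length is at most $n^7$ for large $n$, so the algorithm halts within $n^{8C}$ steps. If $\chi(\Gamma)\geq n^{1-\delta}$, it must print at least $n^{r-5}>n^{8C}$ affine functions. Running it for $n^{8C}$ steps distinguishes the two cases.
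\end{proof}

\section{Hardness Within a Decomposition Polyhedron}\label{sec:fixed}

The small decompositions above use hyperplanes that depend on an unknown coloring. Prescribing a complex removes the need to find new hyperplanes, and it makes the feasible set a polyhedron. A separate reduction shows that this problem is also hard, even in fixed dimension.

\begin{theorem}\label{thm:fixed}
Fix $d\geq5$. Consider an integer $q$, a regular complex $\complex$ in $\R^d$ with at most $q$ regions, and a CPWL function $f$ compatible with $\complex$. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some decomposition in $\decomp{\complex}{f}$ has size at most $q^{3/(d+1)}$.
\item[(b)] For every $(g,h)\in\decomp{\complex}{f}$, both $g$ and $h$ have at least $q^{1-2/(d+1)}$ pieces.
\end{enumerate}
\end{theorem}

Every element of $\decomp{\complex}{f}$ has size at most $q$, so the gap approaches the largest possible one as $d$ grows. In the proof, the balancing condition forces $h$ to make choices. Each choice commits $h$ to certain bundles of parallel breaks, and many pieces arise where several bundles cross.

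\subsection{A Selection Problem}

Let $D\geq2$. A \emph{selection instance} consists of $D$ families of \emph{jobs}, a set of $K$ \emph{options} for each job, and a list of \emph{conflicts}. Different jobs have disjoint sets of options. A conflict consists of $D$ options, one from each family. A \emph{selection} chooses one option for each job.

\begin{lemma}\label{lem:selection}
For every $D\geq2$, it is NP-hard to distinguish whether some selection contains at most one member of each conflict, or every selection contains all members of some conflict.
\end{lemma}

\begin{proof}
We reduce from Theorem~\ref{thm:labelcover} with $\gamma=1/D^2$. Consider a tuple $\mathbf e=(e_{ij})_{1\leq i<j\leq D}$ of edges. Its \emph{$i$-th view} lists the right ends of the edges $e_{ji}$ with $j<i$ and the left ends of the edges $e_{ij}$ with $j>i$. The jobs of family $i$ are the possible $i$-th views. The options of a job are the labelings of its $D-1$ entries. For each $\mathbf e$, we declare a conflict for every choice of options for its $D$ views that violates all edges $e_{ij}$. The instance has polynomial size.

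A labeling that satisfies all edges induces a selection with at most one member in each conflict. Suppose instead that every labeling satisfies at most a $\gamma$-fraction of the edges. Fix a selection and choose $\mathbf e$ uniformly at random. Once all edges other than $e_{ij}$ are fixed, the label that family $i$ gives to the left end of $e_{ij}$ depends only on that end. The same holds for family $j$ and the right end. So $e_{ij}$ is satisfied with probability at most $\gamma$. As $\binom D2\gamma<1$, some $\mathbf e$ has all its edges violated.
\end{proof}

\subsection{The Complex}

Let $D=d-1$, and use coordinates $(u,y_1,\dots,y_D)$ on $\R^d$. Take a selection instance with jobs $1,\dots,J$ and conflicts $1,\dots,M$, where we may assume $M\geq1$. Put
\[
N=3J+JK+DM,\qquad m=(3N)^{D+2},\qquad Y=3(M+1)(J+1),\qquad\eta=\frac1{8K}.
\]
We draw family $i$ in the plane with coordinates $(u,y)=(u,y_i)$. By the \emph{strip} we mean the set $-M-1<u<1$. An edge is \emph{vertical} if $u$ is constant on it.

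\subsubsection*{Jobs and options.}
Job $j$ has the \emph{apex} $(0,b_j)$, where $b_j=3(M+1)j$, and the function
\[
f_j=\tfrac18\max\{0,\ u-|y-b_j|\}.
\]
Its break locus consists of the rays from the apex in directions $(1,1)$, $(1,-1)$, and $(1,0)$. Only the last ray, which we call $\sigma_j$, is a concave break. Across it, $\partial_yf_j$ drops by $1/4$.

Give the options $c$ of job $j$ distinct slopes $a_c\in\{\frac1{2K},\frac2{2K},\dots,\frac12\}$, and define
\[
\lambda_c=y-b_j-a_cu,\qquad T_c=\max\{0,\ (1-a_c)(y-b_j),\ \lambda_c\}.
\]
The break locus of $T_c$ consists of $\sigma_j$, the ray in direction $(1,1)$, and the ray $H_c=\{\lambda_c=0,\ u\leq0\}$. Across $\sigma_j$, the derivative $\partial_yT_c$ rises by at least $1/2$. For $u\leq0$ we have $T_c=\frac12(\lambda_c+|\lambda_c|)$.

Within the strip, all rays of job $j$ lie in the band $|y-b_j|\leq M+1$. These bands are pairwise disjoint and lie in $0\leq y\leq Y$.

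\subsubsection*{Ladders.}
Let $\beta\colon\R\to\R$ equal $|\zeta|$ for $|\zeta|\geq\eta$, and let it interpolate $(\zeta^2+\eta^2)/(2\eta)$ linearly between the points $\zeta=l\eta/m$ with $l=-m,\dots,m$. Then $\beta$ is positive and convex, it has $2m+1$ breakpoints, and none of its slopes is zero.

Let $s\in[M]$ be a conflict and let $c$ be its member in family $i$. Use the affine coordinates
\[
\xi=2Y(u+s),\qquad\zeta=\lambda_c+\xi
\]
on the plane of that family, and define $\Lambda_{c,s}=\max\{|\xi|,\beta(\zeta)\}$. We call $\{|\xi|\leq\eta,\ |\zeta|\leq\eta\}$ the \emph{core} of $(c,s)$, and $\{\lambda_c+2\xi=0\}$ its \emph{transversal}. Outside the core,
\begin{equation}\label{eq:outside}
\Lambda_{c,s}=\max\{|\xi|,|\zeta|\}=\tfrac12|\lambda_c|+\tfrac12|\lambda_c+2\xi|.
\end{equation}
Inside the core, the break locus of $\Lambda_{c,s}$ is a \emph{ladder}. It consists of the two rails $\xi=\pm\beta(\zeta)$ and of $2m+1$ rungs joining them along the lines $\zeta=l\eta/m$. At the corners of the core, the rails continue along $H_c$ and the transversal. The ladder is connected, and each of its $4m+2$ vertices lies on exactly three edges, no two of which are parallel.

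In the part of the strip with $0\leq y\leq Y$, we have $|\lambda_c|\leq Y$. There, the transversal and the core of $(c,s)$ lie in the zone $|u+s|\leq1/4$. These zones are disjoint, and each family has just one core per zone. The core lies in the band of its job and satisfies $|\lambda_c|\leq\frac1{4K}$. Every other ray $H_{c'}$ of that job satisfies $|\lambda_c|\geq\frac3{8K}$ in the zone. Consequently, the core meets no other core, no other transversal, and no ray besides $H_c$.

\subsubsection*{The functions.}
For each option $c$, put
\[
\psi_c=T_c+\sum_{s\colon c\text{ belongs to conflict }s}\bigl(\Lambda_{c,s}-\tfrac12|\lambda_c|\bigr).
\]
By \eqref{eq:outside}, $\psi_c$ is locally convex outside its cores. Near the core of $(c,s)$, it equals $\Lambda_{c,s}$ plus an affine function. So $\psi_c$ is convex. Its break locus consists of the three rays of $T_c$ and the transversals of $c$, with the crossing inside each of its cores replaced by the ladder. If $c$ is an option of job $j$, then $f_j+\psi_c$ is convex too, with a strictly positive jump across $\sigma_j$.

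Let $\Psi_i$ be the sum of all $f_j$ and all $\psi_c$ of family $i$. It is convex, and its break locus $G_i$ is the union of the break loci of its summands. We regard $G_i$ as a plane graph with a vertex at each crossing. It has no vertical edge. Finally, viewing the functions of family $i$ as functions of $(u,y_i)$ on $\R^d$, set
\[
\Psi=\sum_{i=1}^D\Psi_i,\qquad\complex=\complex_\Psi,\qquad f=\sum_{j=1}^Jf_j,\qquad q=m^{D+2}.
\]
The complex $\complex$ is regular, and $f$ and all $\psi_c$ are compatible with it. As $d$ is fixed, the regions of $\complex$ and the restrictions of $\Psi$ and $f$ to them can be computed in polynomial time.

\subsection{Counting Pieces}

\begin{lemma}\label{lem:regions}
Let $F=\sum_iF_i(u,y_i)$, where each $F_i$ is a convex CPWL function with break locus in $G_i$. Then $\pc(F)\leq m^{D+2}$. If for each conflict at most one $F_i$ breaks along an edge of the corresponding ladder, then $\pc(F)\leq m^3$.
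\end{lemma}

\begin{proof}
There are $N$ rays and transversals in total, and at most $N$ ladders. So the graphs $G_i$ together have at most $N^2+N(4m+2)$ vertices. Their $u$-coordinates cut the real line into at most $5Nm$ open intervals. If $F_i$ breaks along $e_i$ edges above such an interval, then $F$ has at most $\prod_i(1+e_i)$ pieces above it.

A vertical line meets each ray or transversal at most once. It meets at most one ladder of each family, in at most $2m+3$ points. Hence $1+e_i\leq3m$, and $\pc(F)\leq5Nm(3m)^D\leq m^{D+2}$. All ladders above a given value of $u$ belong to the same conflict. Under the additional assumption, we thus have $e_i\leq N$ for all but one $i$, and $\pc(F)\leq15Nm^2(N+1)^{D-1}\leq m^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We reduce from Lemma~\ref{lem:selection}. By Lemma~\ref{lem:regions}, $\complex$ has at most $q=m^{d+1}$ regions.

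Suppose that some selection contains at most one member of each conflict. Let $h$ be the sum of the functions $\psi_c$ over the selected options, and let $g=f+h$. Then $(g,h)\in\decomp{\complex}{f}$, and Lemma~\ref{lem:regions} bounds its size by $m^3=q^{3/(d+1)}$.

Now suppose that every selection contains all members of some conflict, and let $(g,h)\in\decomp{\complex}{f}$. We first observe that $\partial h/\partial y_i$ depends only on $(u,y_i)$. Indeed, consider the open convex cylinder over the interior of a region of $\Psi_i$. Every $(d-1)$-dimensional face of $\complex$ that meets it lies over an edge of some $G_{i'}$ with $i'\neq i$. The normal of such a face has no $y_i$-component, so $\partial h/\partial y_i$ does not jump across it.

Next we extract a selection. Fix $i$, and set all $y_{i'}$ with $i'\neq i$ to a constant that lies above all graphs $G_{i'}$ throughout the strip. This is possible because no edge is vertical. Within the strip, the resulting restriction $h_i$ of $h$ is convex and has its break locus in $G_i$. So it defines nonnegative balanced weights on the edges there.

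Let $j$ be a job of family $i$. Since $g=f+h$ is convex, $h_i$ has positive weight on $\sigma_j$. The only edges that leave the apex towards smaller $u$ lie on the rays $H_c$. By the balancing condition, one of them has positive weight, and we select its option $c$.

Follow $H_c$ through the strip. Outside the cores of $c$, it meets only transversals, one at a time. At such a crossing of two lines, the balancing condition gives opposite edges equal weights. At a vertex of a ladder, it forces the three weights to be all zero or all positive. So positive weight spreads along $H_c$, through each ladder of $c$, and out along $H_c$ again. All rungs of all ladders of selected options therefore have positive weight.

By assumption, all members of some conflict $s$ are selected. In each family, the line $u=-s$ crosses the $2m+1$ rungs of the corresponding ladder. Hence $\partial h/\partial y_i$ takes at least $2m+2$ values at points $(-s,y_i)\notin G_i$. By the first observation, these values can be combined freely over $i\in[D]$. So $h$ has at least
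\[
(2m+2)^D\geq m^{d-1}=q^{1-2/(d+1)}
\]
distinct gradients at points with $u=-s$. The same holds for $g$, because $f=0$ for $u<0$.
\end{proof}

\section{Decompositions in Factored Form}\label{sec:factored}

\citet{TW24} also measure a convex function by writing it as a sum of convex functions and adding up their numbers of pieces, up to a normalization. For this measure, a decomposition of polynomial size always exists and is easy to find. This includes the functions in case (b) of Theorem~\ref{thm:partition}.

\begin{theorem}\label{thm:factored}
Let $f\colon\R^d\to\R$ be a CPWL function with a convex partition into $q$ polyhedra. Then $f=g-h$, where each of $g$ and $h$ is a sum of at most $q$ convex CPWL functions with at most $q^2/4+1$ pieces each. The summands can be computed from the partition in polynomial time.
\end{theorem}

\begin{proof}
Each member $P$ of the partition has at most $q-1$ facets. To see this, choose for each other member a halfspace that contains $P$ and whose interior misses that member. The intersection of these halfspaces is $P$.

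Choose coordinates $(x,u)\in\R^{d-1}\times\R$ such that no facet is parallel to the $u$-axis. A suitable direction occurs among the vectors $(1,l,\dots,l^{d-1})$ with $l\in[dq^2]$. Then
\[
P=\{(x,u)\mid L_P(x)\leq u\leq U_P(x)\},
\]
where $L_P$ is the maximum of the affine functions describing the lower facets, and $U_P$ is the minimum of those describing the upper facets. Exactly one member $P_0$ has no lower facet, and it contains the lower end of every line in direction $u$. Let $f_0$ be the affine function that agrees with $f$ on $P_0$, and let $c_P$ be the value of $\partial_u(f-f_0)$ on $P$.

For $P\neq P_0$, put $C_P=L_P-\min\{U_P,u\}$. If $P$ has $a$ lower and $b$ upper facets, then $C_P$ is a maximum of $a(b+1)\leq q^2/4$ affine functions. The part of the downward ray from $(x,u)$ that lies in $P$ has length $\max\{-C_P,0\}=\max\{C_P,0\}-C_P$. Integrating along this ray gives
\[
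f=f_0+\sum_{P\neq P_0}c_P\bigl(\max\{C_P,0\}-C_P\bigr).
\]
Sorting the convex summands by the signs of their coefficients yields $g$ and $h$.
\end{proof}

\section{Outlook}

Our results suggest that efficient methods should either exploit special structure of $f$ or keep $g$ and $h$ in a compressed form such as that of Theorem~\ref{thm:factored}. Among the restricted settings, fixed dimension stands out. There, extending all breaks to hyperplanes gives a decomposition of size at most $\opt(f)^{\mathcal O(d)}$.

\begin{problem}
Is there an absolute constant $C$ such that, in every fixed dimension, a decomposition of size $\mathcal O(\opt(f)^C)$ can be found in polynomial time?
\end{problem}

By Theorem~\ref{thm:fixed}, the analogous statement for a prescribed complex is false unless $\mathrm P=\mathrm{NP}$. That reduction is free to design the complex. It would be interesting to know whether a similar gap holds for the braid fan, where compatible decompositions are differences of submodular functions \citep[Section 7]{BGH25}.

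\begin{thebibliography}{99}

\bibitem[Alekhnovich et~al.(2008)]{ABFKP08}
M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~R. Klivans, and T.~Pitassi.
The complexity of properly learning simple concept classes.
\emph{Journal of Computer and System Sciences}, 74(1):16--34, 2008.

\bibitem[Arora et~al.(2018)]{ABMM18}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem[Arora et~al.(1998)]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem[Brandenburg et~al.(2025)]{BGH25}
M.-C. Brandenburg, M.~Grillo, and C.~Hertrich.
Decomposition polyhedra of piecewise linear functions.
In \emph{International Conference on Learning Representations}, 2025.
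Numbering refers to the full version, arXiv:2410.04907.

\bibitem[Erd\H{o}s(1963)]{Erd63}
P.~Erd\H{o}s.
On a problem in graph theory.
\emph{The Mathematical Gazette}, 47:220--223, 1963.

\bibitem[Feige(1998)]{Fei98}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem[Feige and Kilian(1998)]{FK98}
U.~Feige and J.~Kilian.
Zero knowledge and the chromatic number.
\emph{Journal of Computer and System Sciences}, 57(2):187--199, 1998.

\bibitem[Gao and Lauder(2001)]{GL01}
S.~Gao and A.~G.~B. Lauder.
Decomposition of polytopes and polynomials.
\emph{Discrete \& Computational Geometry}, 26:89--104, 2001.

\bibitem[Hartman(1959)]{Har59}
P.~Hartman.
On functions representable as a difference of convex functions.
\emph{Pacific Journal of Mathematics}, 9:707--713, 1959.

\bibitem[Kripfganz and Schulze(1987)]{KS87}
A.~Kripfganz and R.~Schulze.
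Piecewise affine functions as a difference of two convex functions.
\emph{Optimization}, 18(1):23--29, 1987.

\bibitem[Le~Thi and Pham~Dinh(2018)]{LP18}
H.~A. Le~Thi and T.~Pham~Dinh.
DC programming and DCA: thirty years of developments.
\emph{Mathematical Programming}, 169(1):5--68, 2018.

\bibitem[Lingas(1982)]{Lin82}
A.~Lingas.
The power of non-rectilinear holes.
In \emph{Automata, Languages and Programming}, pages 369--383, 1982.

\bibitem[Melzer(1986)]{Mel86}
D.~Melzer.
On the expressibility of piecewise-linear continuous functions as the difference of two piecewise-linear convex functions.
In \emph{Quasidifferential Calculus}, pages 118--134, 1986.

\bibitem[Pitt and Valiant(1988)]{PV88}
L.~Pitt and L.~G. Valiant.
Computational limitations on learning from examples.
\emph{Journal of the ACM}, 35(4):965--984, 1988.

\bibitem[Raz(1998)]{Raz98}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

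\bibitem[Tran and Wang(2024)]{TW24}
N.~M. Tran and J.~Wang.
Minimal representations of tropical rational functions.
\emph{Algebraic Statistics}, 15(1):27--59, 2024.

\bibitem[Zhang et~al.(2018)]{ZNL18}
L.~Zhang, G.~Naitzat, and L.-H. Lim.
Tropical geometry of deep neural networks.
In \emph{International Conference on Machine Learning}, pages 5824--5832, 2018.

\bibitem[Zuckerman(2007)]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
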